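# Limits of the Fourier Head: Exact Cross-Entropy Asymptotics for Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fourier head of Gillman et al. (2025) models a numerical token by a nonnegative trigonometric polynomial of degree $N$. We determine how well it can model an arbitrary signal on the circle observed with Gaussian noise of standard deviation $\sigma$, under the unbinned cross-entropy loss. Put $W=\pi\sigma(N+1)$. When $W\to\infty$ and $\sigma W\to0$, the worst-case excess cross-entropy is $\exp(-(\kappa+o(1))W^2)$. Here $\kappa=0.6286\ldots$ is determined by the first positive root of $\tan\psi=\psi$. When also $\sigma W^2\to0$, we find the error up to a factor $1+o(1)$.

We then compare heads at accuracy $\varepsilon\to0$, with $\sigma^2\log(1/\varepsilon)\to0$. The Fourier head uses asymptotically $1.261\ldots$ times as many coefficients as the best head with a continuous encoder. The optimum is attained by a softmax followed by a Gaussian blur matched to $\sigma$. In contrast, the best linear softmax head must be wider by a factor $\Theta(\log(1/\varepsilon))$.

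| Head | Width needed for excess cross-entropy $\varepsilon$ |
|---|---|
| Best head with a continuous encoder | $(1+o(1))\,\frac{2}{\pi\sigma}\log^{1/2}(1/\varepsilon)$ |
| Fourier head ($2N+2$ coefficients) | $(1.261\ldots+o(1))\,\frac{2}{\pi\sigma}\log^{1/2}(1/\varepsilon)$ |
| Best linear softmax head | $\Theta\big(\frac1\sigma\log^{3/2}(1/\varepsilon)\big)$ |

*Table 1: Worst case over wrapped Gaussian mixtures, as $\varepsilon\to0$ and $\sigma^2\log(1/\varepsilon)\to0$. Each row is both an upper and a lower bound.*

## 1 Introduction

A sequence model that predicts numbers needs a layer that turns a hidden vector into a distribution. Gillman et al. (2025) use a short Fourier series for this purpose and report gains in decision making and forecasting. Their scaling law (Theorem 3.3 there) says that modeling power grows with the number of frequencies. It gives no rate for the cross-entropy, and no comparison with other heads. How much accuracy do $N$ frequencies buy, and could another layer buy more?

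We answer both questions for Gaussian mixtures. Sharp results on $L^1$ approximation (Carneiro et al., 2013) place the Fourier head's error between $ce^{-W^2}$ and $Ce^{-W^2/2}$. **For narrow Gaussians, neither exponent is correct.**

*We make three contributions, in the regime of Table 1.*

**Contribution #1:** We find the Fourier head's exact exponent $\kappa$. When $\sigma W^2\to0$, we also find the power of $W$ and the leading constant.

**Contribution #2:** We show that redesigning the head can reduce its width by the factor $1/\sqrt\kappa$, and that no head with a continuous encoder does asymptotically better.

**Contribution #3:** We prove a tight, unbounded separation between the Fourier head and the linear head. It holds for every choice of token embeddings and every backbone.

## 2 Gaussian Benchmark

### 2.1 Gaussian Benchmark: Motivation

Two of the three synthetic datasets of Gillman et al. have Gaussian or Gaussian mixture conditionals, and their Llama experiment asks for Gaussian samples. We allow any mixing distribution. This covers any number of modes, and any component standard deviations that are at least $\sigma$.

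### 2.2 Gaussian Benchmark: Definition

We identify the endpoints of $[-1,1]$, since the Fourier head is periodic. For $0<\sigma\le1$, let $g_\sigma$ be the $\mathcal N(0,\sigma^2)$ density wrapped around this circle, and put
$$\mathcal G_\sigma=\{g_\sigma*\mu:\ \mu\text{ a probability measure}\}.$$

**Definition 2.1 (Heads and their error).** A *head of width $d$* is a map $\Gamma$ from $\mathbb R^d$ to densities. An *encoder* is a map $x:\mathcal G_\sigma\to\mathbb R^d$, which plays the role of the backbone. Their *error* is
$$\sup_{f\in\mathcal G_\sigma}\mathrm{KL}\big(f\,\|\,\Gamma(x(f))\big).$$

The **Fourier head** outputs the density proportional to $|\sum_{k=0}^Na_ke^{-ik\pi z}|^2$, with $a_k\in\mathbb C$. We count its $2N+2$ real coefficients as its width. By the Fejér–Riesz theorem, its range $\mathcal F_N$ consists of all densities that are trigonometric polynomials of degree at most $N$. Its best error is
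$$E_{\rm F}(\sigma,N)=\sup_{f\in\mathcal G_\sigma}\min_{p\in\mathcal F_N}\mathrm{KL}(f\|p).$$

A **linear head** of width $n$ outputs the density proportional to $\exp(\langle e(z),x\rangle+b(z))$. The embedding $e(z)\in\mathbb R^n$ and the bias $b(z)$ are arbitrary bounded measurable functions. Step functions give the usual softmax over bins. We write $E_{\rm lin}(\sigma,n)$ for the infimum of the error over all $e$, $b$ and encoders.

Throughout, $W=\pi\sigma(N+1)$, and $c,C$ are positive absolute constants that may change from line to line.

### 2.3 Gaussian Benchmark: Considerations

**Training:** Our results concern the best attainable population loss. They do not address optimization or sample size.

**Binning:** We use the continuous likelihood, as in Appendix C.3 of Gillman et al. Our upper bound for the Fourier head also holds when labels are quantized into $m$ equal bins. Indeed, averaging $p\in\mathcal F_N$ over a sliding bin gives an element of $\mathcal F_N$ whose values at the bin centers are proportional to the bin masses of $p$, and quantization cannot increase KL divergence. As $m\to\infty$, the binned optimum tends to $E_{\rm F}$, by compactness of $\mathcal F_N$ and Fatou's lemma. We claim no lower bound for a fixed $m$.

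## 3 Theoretical Analysis

### 3.1 An Exact Scaling Law for the Fourier Head

Let $\psi=4.4934\ldots$ be the root of $\tan\psi=\psi$ in $(\pi,2\pi)$. Define
$$\rho=\sqrt{1+\psi^2},\qquad \kappa=\frac{2\pi^2}{(1+\rho)^2}=0.6286\ldots,\qquad \beta=\frac{2\pi}{\psi}-1=0.3983\ldots.$$

**Theorem 3.1 (Fourier head).** *The worst target in $\mathcal G_\sigma$ is the single Gaussian $g_\sigma$. As $W\to\infty$ with $\sigma W\to0$,*
$$E_{\rm F}(\sigma,N)=C_*\,W^{-\beta}\exp\big(-\kappa W^2+O(\sigma^2W^4)+o(1)\big),$$
*where $C_*\approx1.34$ is given by (A.7).*

The exponent lies between $1/2$ and $1$ because cross-entropy mixes two kinds of penalty. Errors cost quadratically in the bulk of the Gaussian, and linearly in its far tails. The constant $\kappa$ comes from locating the boundary between these regions.

The condition $\sigma W\to0$ says that the bulk occupies a small part of the circle. Some such condition is necessary: for fixed $\sigma$ and $N\to\infty$, the exponent becomes $1$. Equation (A.4) is a less explicit $1+o(1)$ formula that holds uniformly for all $\sigma\le1$. The proofs are in Appendix A.

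### 3.2 A Scaling Law for the Best Possible Head

The **blurred softmax head** takes $2N+2$ logits $x_j$ and outputs
$$p(z)=\sum_{j=0}^{2N+1}\operatorname{softmax}(x)_j\;g_{\sigma/\sqrt2}\Big(z-\frac{j}{N+1}\Big).$$
Its linear layer has the same size as the Fourier head's. One logit can be fixed at zero, so width $2N+1$ suffices. Unlike the Fourier head, it depends on $\sigma$.

**Theorem 3.2 (Best head).** *Let $\sigma\le1$ and $W\ge C$.*

1. **(Exponent 1 is attained.)** *The blurred softmax head has error at most $Ce^{-W^2}$, with a continuous encoder.*
2. **(Exponent 1 is optimal.)** *Every head of width at most $2N+1$, with an encoder that is continuous in the uniform norm, has error at least $cW^{-2}e^{-W^2}$.*

Continuity rules out packing a whole density into the digits of one number. The proof is in Appendix B.

### 3.3 A Scaling Law for the Linear Head

**Theorem 3.3 (Linear head).** *If $C\le\sigma n\le c\sigma^{-3}$, then*
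$$\exp\big(-C(\sigma n)^{2/3}\big)\le E_{\rm lin}(\sigma,n)\le\exp\big(-c(\sigma n)^{2/3}\big).$$

The obstruction is multimodality. The log-density bends sharply in each valley between two modes, and these bends can move independently. The proof is in Appendix C.

Table 1 follows by inverting the three theorems, since the best error is nonincreasing in the width. The condition $\sigma^2\log(1/\varepsilon)\to0$ places the resulting widths in the range of each theorem.

## 4 Related Work

**Fourier densities:** The Fourier head builds on De la Fuente et al. (2024), and the same family appears in circular statistics (Fernández-Durán, 2004). The closest result that we know is due to Carneiro et al. (2013, Theorems 5 and 6). They find the best $L^1$ approximation and the best majorant of a wrapped Gaussian by trigonometric polynomials. Pinsker's inequality and normalization of the majorant give the bounds quoted in Section 1.

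The duality behind Lemma A.1 is known from rational covariance extension (Byrnes et al., 1998; Georgiou & Lindquist, 2003). Entropy functionals of Schur functions appear in Byrnes et al. (2006). Our contribution is the asymptotic solution of the dual problem.

**Gaussian mixtures and widths:** Ma et al. (2024) determine, up to constant factors, how many components are needed to approximate a Gaussian mixture. Their results already contain the order $\sigma^{-1}\log^{1/2}(1/\varepsilon)$. Our use of the Borsuk–Ulam theorem follows DeVore et al. (1989). The blurred softmax is a kernel mixture network (Ambrogioni et al., 2017), and its analysis uses a Gaussian convolution identity familiar from lattice sampling (Peikert, 2010).

**Linear heads:** Yang et al. (2018) identify the rank constraint known as the softmax bottleneck. Barron & Sheu (1991) give KL upper bounds for exponential families when the log-density is smooth. The last step of our lower bound is the classical argument for the width of a cube (see Pinkus, 1985).

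## 5 Conclusion

For narrow Gaussian mixtures, the Fourier head has the optimal order of width, and the linear head does not. The remaining room for improvement over the Fourier head is the factor $1/\sqrt\kappa$. Two open questions are the exact law when the number of bins is proportional to $N$, and whether a head that does not depend on $\sigma$ can attain exponent $1$ in this regime.

# Appendix

In all proofs we rescale the circle by $1/\sigma$, which preserves KL divergence. It then has length $\Lambda=2/\sigma\ge2$, and we identify it with $[-\Lambda/2,\Lambda/2]$. The wrapped Gaussian becomes $g(t)=\sum_k\varphi(t+k\Lambda)$, where $\varphi$ is the standard normal density. The class $\mathcal F_N$ uses the functions $e^{i\pi\sigma kt}$ with $|k|\le N$.

For unimodal $u\ge0$, comparison with the integral gives
$$\sum_ku(t+k\Delta)\le\max u+\Delta^{-1}\int_{\mathbb R}u.\tag{A.1}$$
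In particular $g<1$. Summing the series for $g/\varphi$ also gives $\varphi\le g\le4\varphi$ on $[-\Lambda/2,\Lambda/2]$.

## A Proof of the Fourier Head Scaling Law, Theorem 3.1

### A.1 Definitions

A *Schur function* is a function $S(z)=s(e^{i\pi\sigma z})$ on the upper half-plane, where $s$ is analytic on the unit disc and $|s|\le1$. Using its boundary values, put
$$I(S)=\int_{\mathbb R}\varphi(t)e^{iWt}S(t)\,dt,\qquad D(S)=-\int_{\mathbb R}\varphi\log(1-|S|^2).$$
The periodic Poisson kernel at $z=x+iv$ is
$$P_z(t)=\frac1\pi\sum_k\frac{v}{(t-x+k\Lambda)^2+v^2}.$$
We write $P_z[u]$ for the integral of $P_zu$ over the circle. For $\ell\ge0$ and $v>0$, define
$$h_\ell=\tfrac12(\ell+\log g)_+,\qquad \Phi_\ell(v)=\frac{v^2}2-Wv-P_{iv}[h_\ell].$$

We have $0\le h_\ell\le\ell/2$, and $h_\ell$ is $\frac12$-Lipschitz in $\ell$. Thus $\ell+\inf\Phi_\ell$ is continuous, strictly increasing, and lies between $(\ell-W^2)/2$ and $\ell-W^2/2$. **From now on, $\ell$ is its unique zero**, so $W^2/2\le\ell\le W^2$. Write $h=h_\ell$ and $\Phi=\Phi_\ell$.

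The function $g(t)e^{t^2/2}$ is a sum of exponentials, hence log-convex. So $h+t^2/4$ is a maximum of two convex functions, and
$$\partial_x^2P_z[h]\ge-\tfrac12.\tag{A.2}$$
By harmonicity, $\Phi''\ge1/2$. Since $\Phi(v)\ge v^2/2-Wv-\ell/2$, the infimum $-\ell$ is attained at a unique point $y\in[W/4,2W]$.

Finally, define
$$\eta=e^{-\ell},\quad J=\{g>\eta\},\quad P=P_{iy},\quad \omega=\int_JP,\quad Q=\Phi''(y),$$
$$A=Q^{-1/2}\exp\Big(\frac12\int_JP\log P\Big),\qquad \lambda=A^{2/(2-\omega)}.$$
The set $J$ is the bulk of the Gaussian. Differentiation shows that
$$\max_{s>0}\,\big(2As^{\omega/2}-\omega s\big)=(2-\omega)\lambda,\quad\text{attained at }s=\lambda.\tag{A.3}$$

### A.2 Overview of Proof

The four lemmata below hold as $W\to\infty$, uniformly in $\sigma\le1$. The first replaces the search over densities by a search over Schur functions.

**Lemma A.1 (Duality).** *We have*
$$E_{\rm F}=\min_{p\in\mathcal F_N}\mathrm{KL}(g\|p)=\sup_S\,[2\operatorname{Re}I(S)-D(S)]+O(e^{-2W^2}).$$

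The second records the sizes of our parameters. Its last part says that $g$ crosses the level $\eta$ quickly.

**Lemma A.2 (Basic estimates).** *Let $b=\min(W,\Lambda)$.*

1. *$P_{x+iy}\le C/b$ everywhere, and $P\ge c/b$ on $J$. Also $J\subset[-2W,2W]$.*
2. *$c\le\omega\le1$, $\ 1/2\le Q\le C$, and $c/b\le\lambda\le C$.*
3. *$\int\min(g/\eta,\eta/g)^{1/2}=O(1/W)$, where the integral is over the circle.*

The third shows that $I(S)$ is governed by $S$ near the point $iy$. Since $h$ is even, there is an analytic $H$ with $\operatorname{Re}H(z)=P_z[h]$ that is real on the imaginary axis.

**Lemma A.3 (Saddle point).** *There is a function $K$ with $|K(x)|\le e^{-x^2/4}$ and $K(x)=\exp(-Qx^2/2+O(|x|^3/W))$ such that every Schur function satisfies*
$$I(S)=\frac{\eta}{\sqrt{2\pi}}\int_{\mathbb R}K(x)\,T(x+iy)\,dx,\qquad T=Se^{H}.$$

The fourth solves the dual problem.

**Lemma A.4 (Dual value).** *We have $\sup_S[2\operatorname{Re}I(S)-D(S)]=(1+o(1))(2-\omega)\eta\lambda$.*

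### A.3 Proving Theorem 3.1 Using the Lemmata

Since $\eta\lambda\ge ce^{-W^2}/W$, Lemmata A.1 and A.4 give
$$E_{\rm F}(\sigma,N)=(1+o(1))\,(2-\omega)\,\eta\,\lambda\qquad\text{uniformly in }\sigma\le1.\tag{A.4}$$
For fixed $\sigma$, the set $J$ is eventually the whole circle, $\ell=W^2+O_\sigma(1)$, and $\lambda\asymp_\sigma1$. This gives the exponent $1$ mentioned in Section 3.1. We now evaluate (A.4) when $\sigma W\to0$.

**Step 1: Unwrapping.** Define $a\asymp W$ by $\varphi(a)=\eta$, so that $a\le\sqrt2W$. On $[-2W,2W]$ we have $\log(g/\varphi)=O(\sigma^2)$. For $|t|\le2W$ and $|z|\le3W$, the terms $k\ne0$ contribute $O(\sigma^2W)$ to $P_z(t)$.

Hence, for $|z|\le3W$, the function $P_z[h]$ is within $O(\sigma^2W^4)$ of the half-plane Poisson integral of $(a^2-t^2)_+/4$. Evaluating that integral gives $\Phi=\Phi^0_a+O(\sigma^2W^4)$ on $(0,2W]$, where
$$\Phi^0_a(v)=\frac{v^2}2-Wv-\frac{(a^2+v^2)\alpha-av}{2\pi},\qquad\alpha=\arctan\frac av.$$
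The derivative of $\Phi_a^0$ is $v-W+(a-v\alpha)/\pi$. Its second derivative is $1-\alpha/\pi+\sin(2\alpha)/(2\pi)\ge1/2$. So it has a unique minimizer, which lies in $(0,W)$.

Put $F(a)=a^2/2+\min\Phi_a^0$. The equation defining $\ell$ becomes
$$F(a)=-\tfrac12\log2\pi+O(\sigma^2W^4).\tag{A.5}$$

**Step 2: The exponent.** Substitute $\vartheta=2\pi-2\alpha\in(\pi,2\pi)$. Since $(a^2+v^2)/2=av/|\sin\vartheta|$,
$$\frac{a^2}2+\Phi^0_a(v)=v\left[\frac a{2\pi}\Big(1+\frac{\vartheta}{|\sin\vartheta|}\Big)-W\right].$$
The minimum of $\vartheta/|\sin\vartheta|$ is $\rho$, attained at $\vartheta=\psi$. Therefore $F$ vanishes at $a_0=2\pi W/(1+\rho)$, which satisfies $a_0^2/2=\kappa W^2$. The corresponding minimizer is $y_0=a_0(\rho-1)/\psi$, with angle $\alpha_0=\pi-\psi/2$.

By the envelope theorem, the derivative of $F$ with respect to $a^2/2$ is $1-\alpha/\pi\in[\frac12,1]$, evaluated at the minimizer. So (A.5) forces $a/a_0\to1$, and between $a$ and $a_0$ this derivative is $\psi/(2\pi)+o(1)$. Solving (A.5) gives
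$$\eta=(2\pi)^{\beta/2}\exp\big(-\kappa W^2+O(\sigma^2W^4)+o(1)\big).\tag{A.6}$$

**Step 3: The prefactor.** We now have $\Phi-\Phi^0_{a_0}=O(1+\sigma^2W^4)$ on $(0,2W]$. Strong convexity gives $y-y_0=O(1+\sigma W^2)$. Thus $a/a_0$ and $y/y_0$ are $1+O(\delta)$, where $\delta=W^{-1}+\sigma W$.

The set $J$ differs from $[-a,a]$ in measure $O(\sigma^2)$. On $J$, the kernel $P$ is its $k=0$ term times $1+O(\sigma^2W^2)$. Substituting $t=y\tan u$ yields
$$\omega=2-\frac\psi\pi+O(\delta),$$
$$\int_JP\log P=-\Big(2-\frac\psi\pi\Big)\log(\pi y_0)+\frac4\pi\int_0^{\alpha_0}\log\cos u\,du+O(\delta\log W).$$
Interior derivative estimates for the harmonic error in Step 1 give
$$Q=(\Phi_a^0)''(y)+O(\sigma^2W^2)=\frac{\psi(1+\rho)}{2\pi\rho}+O(\delta).$$
Finally, $\delta\log W\le\sigma^2W^4+o(1)$ by the AM–GM inequality. Inserting these values and (A.6) into (A.4) proves the theorem, with
$$C_*=\frac\psi\pi(2\pi)^{\beta/2}\Big(\frac{\psi(\rho+1)}{2\pi^2(\rho-1)}\Big)^{\beta}\Big(\frac{2\pi\rho}{\psi(\rho+1)}\Big)^{\pi/\psi}\exp\Big(\frac4\psi\int_0^{\pi-\psi/2}\log\cos u\,du\Big).\tag{A.7}$$
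∎

### A.4 Proving the Lemmata

**Proof of Lemma A.1.** The class $\mathcal F_N$ is closed under convolution with probability measures, and $\mathrm{KL}(g*\mu\|p*\mu)\le\mathrm{KL}(g\|p)$. So $g$ is the worst target. The minimum is attained by compactness and lower semicontinuity.

Let $\mathcal M$ be the set of positive measures on the circle that agree with Lebesgue measure on trigonometric polynomials of degree at most $N$. For $\nu\in\mathcal M$, let $w_\nu$ be the density of its absolutely continuous part. We claim that
$$E_{\rm F}=\max_{\nu\in\mathcal M}\int g\log w_\nu.$$
For any $p\in\mathcal F_N$, Jensen's inequality gives
$$\int g\log w_\nu-\mathrm{KL}(g\|p)\le\log\int pw_\nu\le\log\int p\,d\nu=0.$$

Conversely, let $p$ be optimal and let $q\in\mathcal F_N$. Then $\int g\log(1+s(q/p-1))\le0$ for $0<s\le\frac12$. Dividing by $s$ and using monotone convergence gives $\int gq/p\le1$. So $g/p$ is integrable, and the functional $q\mapsto\int q(1-g/p)$ is nonnegative on nonnegative polynomials of degree at most $N$. By the M. Riesz extension theorem, a positive measure $\nu_0$ represents it. The measure $\nu=(g/p)\,dt+\nu_0$ lies in $\mathcal M$ and has $w_\nu\ge g/p$. This proves the claim.

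A measure lies in $\mathcal M$ exactly when its Herglotz transform is $1+O(\zeta^{N+1})$, where $\zeta=e^{i\pi\sigma z}$. By the Herglotz representation and the Schwarz lemma, these transforms are the functions $(1+B)/(1-B)$ with $B=e^{iWz}S$ and $S$ a Schur function. Fatou's theorem gives $w_\nu=(1-|S|^2)/|1-B|^2$. Hence
$$\int g\log w_\nu=-D(S)+2\operatorname{Re}\sum_{k\ge1}\frac1k\int_{\mathbb R}\varphi\,e^{ikWt}S^k.$$
Moving the $k$-th integral to the line $\operatorname{Im}z=kW$ bounds it by $e^{-k^2W^2/2}$. The terms with $k\ge2$ therefore contribute $O(e^{-2W^2})$.

To justify the expansion, replace $B$ by $sB$ and let $s\uparrow1$. Dominated convergence applies because $|1-B|/2\le|1-sB|\le2$ and $\log|1-B|$ is integrable. ∎

**Proof of Lemma A.2.** The upper bound on the kernel follows from (A.1). The bounds $\varphi\le g\le4\varphi$ and $W^2/2\le\ell\le W^2$ give $[-b/2,b/2]\subset J\subset[-2W,2W]$. For $t\in J$, at least $cW/b$ terms in $P(t)$ have $|t+k\Lambda|\le2W$, and each is at least $c/W$. This proves (1) and the bounds on $\omega$.

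We use the standard estimate for an analytic function $V$ on the upper half-plane:
$$|V^{(j)}(z)|\le C_j\,(\operatorname{Im}z)^{-j}\sup|\operatorname{Re}V|\qquad(j\ge1).\tag{A.8}$$
Since $0\le\operatorname{Re}H\le W^2/2$, it gives $Q\le C$. Thus $A\asymp b^{-\omega/2}$ and $\lambda\asymp b^{-\omega/(2-\omega)}$, which proves (2).

The integrand in (3) is at most $C\exp(-|2\ell-t^2|/4)\le C\exp(-W\,\big||t|-\sqrt{2\ell}\big|/4)$. Its integral is $O(1/W)$. ∎

**Proof of Lemma A.3.** Put $\Psi(z)=-z^2/2+iWz-H(z)$, so that $\Psi(iv)=\Phi(v)$. Moving the contour to $\operatorname{Im}z=y$ gives the formula, with $K(x)=\exp(\Psi(x+iy)+\ell)$.

We have $\Psi(iy)=-\ell$, $\Psi'(iy)=0$ and $\Psi''(iy)=-Q$. By (A.8), $\Psi'''=O(1/W)$ along the contour. This gives the expansion of $K$. By (A.2), $\partial_x^2\operatorname{Re}\Psi\le-\frac12$, which gives the bound on $|K|$. ∎

**Proof of Lemma A.4.** *Upper bound.* Fix $S\not\equiv0$ with $D(S)<\infty$, and put $d=\max(D(S)/\eta,W^{-2})$. On the boundary, $|T|^2=|S|^2g/\eta$ on $J$, and $|T|\le1$ elsewhere. In particular, $\int_J|T|^2\le d$.

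For $z=x+iy$, subharmonicity gives $|T(z)|^2\le1+Cd$. So $|I(S)|\le C\eta\sqrt{1+d}$, and the objective is negative unless $d\le C$. Assume $d\le C$ from now on.

Put $\omega_z=\int_JP_z$. Subharmonicity and Jensen's inequality give
$$\log|T(z)|^2\le\int_JP_z\log|T|^2\le\omega_z\log\frac d{\omega_z}+\int_JP_z\log P_z.$$
Since $|\partial_x\log P_z|\le1/y$, we have $P_z=P\,(1+O(W^{-1/2}))$ for $|x|\le\sqrt W$. Both $\log d$ and $\log P$ are $O(\log W)$ on $J$. For these $x$, the right side therefore equals its value at $x=0$, up to $o(1)$.

The range $|x|>\sqrt W$ contributes $O(\eta e^{-W/4})$ to $I(S)$. By Lemma A.3,
$$\frac{2|I(S)|-D(S)}\eta\le2(1+o(1))A\Big(\frac d\omega\Big)^{\omega/2}-d+O(W^{-2}).$$
By (A.3) and $\lambda\ge c/W$, this is at most $(1+o(1))(2-\omega)\lambda$, uniformly in $S$.

*Lower bound.* Put $r=\eta\lambda P/g$. Let $S$ be the outer function with boundary modulus $|S|^2=r/(1+r)$, normalized to be positive on the imaginary axis. Then $T=e^V$, where $V$ is real on that axis and has boundary values
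$$2\operatorname{Re}V=\begin{cases}\log(\lambda P)-\log(1+r)&\text{on }J,\\-\log(1+1/r)&\text{off }J.\end{cases}$$

On $J$ we have $cW^{-2}\le\lambda P\le C$ and $r\le C$. Off $J$, the bounds $g/\eta\le\min(1,4e^{W^2}\varphi)$ and $P\ge y/(\pi(t^2+y^2))$ give $1/r\le CW^2$. Thus $\operatorname{Re}V=O(\log W)$. By (A.8), $V'=O(W^{-1}\log W)$ along the contour, so Lemma A.3 gives
$$I(S)=(1+o(1))\,\eta\,Q^{-1/2}e^{V(iy)}.$$

By Lemma A.2, both $P\sqrt{\lambda P}$ and $\sqrt{P/\lambda}$ are bounded. Part (3) of that lemma then gives
$$\int_JP\sqrt r+\int_{J^c}\frac P{\sqrt r}=O(1/W).$$
Using $\log(1+s)\le\min(s,\sqrt s)$, we obtain
$$2V(iy)=\int_JP\log(\lambda P)+O(1/W),$$
$$D(S)=\int g\log(1+r)\le\int_Jgr+\int_{J^c}g\sqrt r=\eta\lambda\,(\omega+O(1/W)).$$
Hence $I(S)=(1+o(1))\eta A\lambda^{\omega/2}=(1+o(1))\eta\lambda$. The objective is therefore at least $(2-\omega-o(1))\eta\lambda$. ∎

## B Proof of the Scaling Law for the Best Head, Theorem 3.2

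**Proof of Claim 1.** After rescaling, the grid spacing is $\Delta=\pi/W$. Let $\varphi_v$ be the centered normal density of variance $v$. Completing the square and applying Poisson summation gives
$$\begin{aligned}\Delta\sum_{j\in\mathbb Z}\varphi_{1/2}(t-j\Delta)\,\varphi_{1/2}(j\Delta-\theta)&=\varphi(t-\theta)\,\Delta\sum_{j\in\mathbb Z}\varphi_{1/4}\Big(j\Delta-\frac{t+\theta}2\Big)\\&=\varphi(t-\theta)\big(1+O(e^{-W^2/2})\big).\end{aligned}$$

For $f=g*\mu$, choose the logits $x_j=\log(\gamma*\mu)(j\Delta)$, where $\gamma$ is the wrapped $\varphi_{1/2}$. They are continuous in $f$, because $\mu\mapsto g*\mu$ is a continuous injection on a weakly compact set.

Wrap the identity above, integrate it against $\mu$, and normalize. This gives $p/f=1+O(e^{-W^2/2})$. Hence $\mathrm{KL}(f\|p)\le\int(f-p)^2/p\le Ce^{-W^2}$. ∎

**Proof of Claim 2.** Put $M=N+1+\lfloor(N+1)/W^2\rfloor$ and $m=2M+1$. Let $t_j=j\Lambda/m$ for $0\le j<m$.

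Let $u$ range over the unit sphere in the $(2N+3)$-dimensional space of real trigonometric polynomials of degree at most $N+1$. Each $u$ has at most $2N+2$ zeros. By compactness, there is an $R$ such that every $u$ satisfies $|Ru(t_j)|\ge1$ for at least $m-2N-2$ indices. This number is at least $m/(5W^2)$.

Let $c_j(u)$ be $Ru(t_j)$ clipped to $[-1,1]$, and define the density
$$f_u\propto\sum_j\big(1+\tfrac12c_j(u)\big)\,g(\cdot-t_j).$$
The map $u\mapsto(x(f_u),\sum_jc_j(u))$ is continuous and has at most $2N+2$ coordinates. By the Borsuk–Ulam theorem, it takes equal values at some pair $\pm u$. For this pair $\sum_jc_j=0$, and the head outputs the same density $p$ for $f_u$ and $f_{-u}$.

Write $\hat c_k=m^{-1}\sum_jc_je^{-2\pi ijk/m}$. Then $\sum_{|k|\le M}|\hat c_k|^2=m^{-1}\sum_jc_j^2\ge1/(5W^2)$. Also $(\pi\sigma M)^2\le W^2+3$. Parseval's identity gives
$$\int(f_u-f_{-u})^2=\frac1\Lambda\sum_{k\in\mathbb Z}e^{-(\pi\sigma k)^2}|\hat c_k|^2\ge\frac{c\,e^{-W^2}}{\Lambda W^2}.$$
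By (A.1), $f_{\pm u}\le C/\Lambda$. Therefore $\|\sqrt{f_u}-\sqrt{f_{-u}}\|_2^2\ge cW^{-2}e^{-W^2}$. The triangle inequality and $\mathrm{KL}(f\|p)\ge\|\sqrt f-\sqrt p\|_2^2$ finish the proof. ∎

## C Proof of the Linear Head Scaling Law, Theorem 3.3

### C.1 Proving the Lower Bound

**Step 1: Independent valleys.** Put $R_0=(32\sigma n)^{1/3}$. By hypothesis, $R_0$ is large and at most $\Lambda/8$. Choose $R\in[R_0,2R_0]$ so that $K=\Lambda/(8R)$ is an integer. Put $r=\lfloor R^4\rfloor-1$. Then $Kr\ge R^3/(8\sigma)\ge2(n+1)$.

For $\tau\in[0,R^2]^K$, consider the target
$$f_\tau(t)=\frac1{Z_\tau}\sum_{j=1}^K\Big[g\big(t-8Rj+\tfrac R2\big)+e^{-\tau_j}g\big(t-8Rj-\tfrac R2\big)\Big],\qquad Z_\tau\le2K.$$
Let $k(u)=\log(1+e^u)$. At $t=8Rj+u/R$ with $0\le u\le R^2$, all centers outside the $j$-th pair are at distance at least $6.5R$. At these points $f_\tau\ge\varphi(1.5R)/(2K)$, and
$$\log f_\tau(t)=\log\varphi\Big(\frac uR+\frac R2\Big)-\log Z_\tau+k(u-\tau_j)+O(e^{-20R^2}).$$

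**Step 2: From KL to a subspace.** Suppose a linear head has error at most $\varepsilon\le1$. If $\mathrm{KL}(f\|p)\le\varepsilon$, Pinsker's inequality gives
$$\int f\,|\log(f/p)|\le\varepsilon+2\int(p-f)_+\le3\sqrt\varepsilon.$$
Use the norm $\|v\|=K^{-1}\sum_j\int_0^{R^2}|v(j,u)|\,du$. Let $V$ be the span of the constants and the $n$ coordinates of the embedding, viewed as functions of $(j,u)$. By Step 1, each function $(j,u)\mapsto k(u-\tau_j)$ lies within
$$\delta=e^{2R^2}\sqrt\varepsilon+e^{-19R^2}$$
of one fixed translate of $V$.

Distance to an affine space is convex. So we may average over two product laws for $\tau$ and subtract. It follows that $(j,u)\mapsto(k*s_j)(u)$ lies within $2\delta$ of $V$, whenever each $s_j$ is supported in $[0,R^2]$ with $\int s_j=0$ and $\int|s_j|\le2$.

**Step 3: A cube.** Put $\Delta=R^2/(r+1)\in[R^{-2},1]$. For $1\le l\le r$, let $\theta_l(u)=(\Delta-|u-l\Delta|)_+$ and $\chi_l=\theta_l'$. Define
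$$G_{il}=-\int\chi_i\,(k*\chi_l)=\int\theta_i\,(k''*\theta_l).$$
The Fourier transform of $k''$ is $\pi\xi/\sinh(\pi\xi)\ge e^{-\pi|\xi|}$. That of $\theta_l$ has modulus at least $(2\Delta/\pi)^2$ for $|\xi|\le\pi/\Delta$. Restricting Plancherel's integral to this interval gives
$$\lambda_{\min}(G)\ge(2/\pi)^4\Delta^3e^{-\pi^2/\Delta}\ge e^{-10R^2}.$$

Define $(\Pi v)_{ji}=\int\chi_i(u)v(j,u)\,du$, so that $\|\Pi v\|_{\ell^1}\le2K\|v\|$. Given $w\in[-1,1]^{K\times r}$ with rows $w_j$, take
$$s_j=-e^{-11R^2}\sum_l(G^{-1}w_j)_l\,\chi_l.$$
Then $\int s_j=0$ and $\int|s_j|\le2re^{-R^2}\le2$. Applying $\Pi$ to the conclusion of Step 2 shows that $e^{-11R^2}w$ lies within $\ell^1$ distance $4K\delta$ of $\Pi V$.

Choose $w$ to be an extreme point of $[-1,1]^{K\times r}\cap(\Pi V)^\perp$. It has at least $Kr-n-1\ge Kr/2$ coordinates equal to $\pm1$. Pairing with $w$ gives $4K\delta\ge e^{-11R^2}Kr/2$. Hence
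$$\varepsilon\ge e^{-26R^2}\ge\exp\big(-C(\sigma n)^{2/3}\big).\qquad∎$$

### C.2 Proving the Upper Bound

We give the Gaussian a faint exponential tail, which makes the logarithm of every mixture analytic on discs of a fixed radius.

Let $L$ be a large integer. Let $\nu$ be the mixture of $\delta_0$, with weight $1-e^{-L}$, and the standard Laplace law, with weight $e^{-L}$. Put $q=\varphi*\nu$ on $\mathbb R$. Then
$$q(t)\ge ce^{-L-|t|},\qquad\int e^{-(t-\theta)^2/4}\,\nu(d\theta)\le Ce^{-|t|}.$$
Under the probability measure $\varphi(t-\theta)\nu(d\theta)/q(t)$, we therefore have $\mathbb E\,e^{(t-\theta)^2/4}\le Ce^L$. By Jensen's inequality, $Y=(t-\theta)/\sqrt L$ satisfies $\mathbb E\,e^{Y^2/4}\le C$.

For a small absolute constant $c_0$ and complex $|\zeta|\le c_0/\sqrt L$, it follows that
$$\Big|\frac{q(t+\zeta)}{q(t)}-1\Big|=\big|\mathbb E\,e^{-(t-\theta)\zeta-\zeta^2/2}-1\big|\le c_0\,\mathbb E\big[(|Y|+1)e^{|Y|+1}\big]\le\tfrac12.$$

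Given $f=g*\mu$, let $\tilde f$ be the convolution of $\mu$ with the wrapped $q$. Then $\tilde f\ge(1-e^{-L})f$, and $\tilde f$ inherits the last inequality. So $\log(\tilde f(t+\zeta)/\tilde f(t))$ is analytic and bounded by $1$ on this disc. Its Taylor polynomial of degree $L-1$ has error at most $2^{1-L}$ on the disc of half the radius.

Divide the circle into $\lceil\Lambda\sqrt L/c_0\rceil$ equal arcs. As embedding, take a basis of the piecewise polynomials of degree less than $L$. Its width is at most $CL^{3/2}/\sigma$. The resulting head can output $p$ with $|\log(\tilde f/p)|\le2^{2-L}$, and then
$$\mathrm{KL}(f\|p)\le-\log(1-e^{-L})+2^{2-L}\le6\cdot2^{-L}.$$
Taking $L=\lfloor c(\sigma n)^{2/3}\rfloor$ completes the proof. ∎
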